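# The Distance to No Swap Regret with Non-convex Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Internal and swap regret are studied largely because they certify that play is close to a correlated equilibrium. On a continuum of actions the first is too weak for this purpose, and the second is costly: for non-convex Lipschitz losses on $[0,1]^d$ it grows as $T^{(d+1)/(d+2)}$. We study the distance itself, that is, the least sum of the total displacement of the learner's actions and the swap regret of the displaced actions. We determine its minimax value in every dimension, up to logarithmic factors. It is $\sqrt T$ for $d=1$ and $T^{1-\frac{d+2}{d(d+4)}}$ for $d\ge2$, so it is always polynomially smaller than the minimax swap regret. Our algorithm runs in polynomial time for fixed $d$ and also has $\tilde O(\sqrt T)$ external regret. On the line, the $\tilde O(\sqrt T)$ bound extends to losses with smoothed discontinuities and to pricing against adversarial buyers. We give applications to correlated equilibria in continuous games and to hyperparameter tuning.

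## Introduction

A learner repeatedly picks an action from $[0,1]^d$, while an adaptive environment picks a loss function that need not be convex. In a game, the environment consists of the other players. With finitely many actions, a basic theorem says that if nobody regrets playing one action in place of another, then the empirical play approaches the correlated equilibria (Foster and Vohra 1997; Hart and Mas-Colell 2000). The incentive to deviate can be made to vanish at rate $T^{-1/2}$.

Sharma (2024) sought a counterpart for continuous actions and non-convex losses, and gave $\tilde O(\sqrt T)$ bounds on a continuous version of internal regret. For finitely supported play, that paper identifies its notion with the usual regret for replacing a single action. On a continuum this quantity cannot by itself certify equilibrium against all deviations. A learner that mixes uniformly over $T$ points keeps it at most 1, whatever the losses. Swap regret, which replaces all actions at once, does certify equilibrium, but its rate is $T^{2/3}$ already on the line.

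Swap regret asks for more than closeness to equilibrium, since it lets a deviation react differently to actions that are arbitrarily close. We therefore ask how far the learner's actions must be moved, in hindsight, to obtain a sequence with little swap regret. In Lipschitz games this captures the distance from the empirical play to the approximate correlated equilibria. We find the optimal rate for every $d$. On the line, the $T^{-1/2}$ rate of finite games survives without any convexity.

### Related Work

**Internal and swap regret.** Cesa-Bianchi and Lugosi (2003) and Blum and Mansour (2007) treat finite action sets. For Lipschitz losses on $[0,1]^d$, discretization gives swap regret $\tilde O(T^{(d+1)/(d+2)})$ (Sharma 2024, Remark 1; Fishelson et al. 2025). To our knowledge this was also the best bound on the quantity studied here. Hu, Schneider, and Wu (2026) obtain $\tilde O(\sqrt T)$ swap regret for *convex* losses on the line, using bins at many scales. Theorem 8 shows that this guarantee fails without convexity. The reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) handle very large action sets, but their horizon is exponential in the inverse accuracy.

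**Distance-based measures.** Our definition is modeled on the distance to calibration of Błasiok et al. (2023). For binary outcomes, Qiao and Zheng (2024) and Arunachaleswaran et al. (2025b) keep that distance at $O(\sqrt T)$. In their setting one scalar bias must be repaired at each prediction. Here it is a whole function, and this produces the new exponents. Arunachaleswaran et al. (2025a) bound a Euclidean distance to the no-swap-regret profiles of bilinear games on polytopes, where both players' strategies are finite dimensional.

**Correlated equilibrium.** Stoltz and Lugosi (2007) prove asymptotic convergence in continuous games with compact action sets. Perchet and Quincampoix (2015) study approachability in Wasserstein space. Deng, Schneider, and Sivan (2019) show that low swap regret protects a learner from manipulation.

**Data-driven algorithm design.** Tuning a combinatorial algorithm typically leads to piecewise constant losses (Gupta and Roughgarden 2016). Balcan, Dick, and Vitercik (2018) control external regret when the discontinuities are dispersed. We use the bounded-density condition that underlies the one-dimensional full information result of Sharma (2024).

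**Techniques.** Best responding to forecasts that are unbiased given the chosen action follows Foster and Vohra (1997) and Noarov et al. (2025). Our potential contains a function of Azéma and Yor (1979), used as in the pathwise Doob inequalities of Acciaio et al. (2013) and the Burkholder method of Foster, Rakhlin, and Sridharan (2018). The determinant estimate is an information gain bound in the style of Srinivas et al. (2010). We also borrow from dyadic matching (Ajtai, Komlós, and Tusnády 1984) and partial coloring (Beck 1981). The lower bound retires overused actions, as in Blum and Mansour (2007), and uses the small-ball method (Mendelson 2015).

### Summary of Results

Write $D_T$ for the distance to no swap regret, and let
$$\gamma_d=\min\Big\{\frac12,\ \frac{d+2}{d(d+4)}\Big\}.$$

- For 1-Lipschitz losses, the minimax value of $\mathbf E D_T$ is $\tilde\Theta(T^{1-\gamma_d})$ (Theorems 6 and 8). The upper bound is attained in polynomial time for fixed $d$, together with $\tilde O(\sqrt T)$ external regret.
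- On the line, $\mathbf E D_T=\tilde O(\sqrt T)$ also holds for one-sided Lipschitz losses and for losses whose discontinuities have bounded density (Theorem 7).
- In Lipschitz games on intervals, independent learners come within $\epsilon$ of an $\epsilon$-correlated equilibrium in $\tilde O(\epsilon^{-2})$ rounds. Worst-case swap regret bounds give $\tilde O(\epsilon^{-3})$. Each player can compute its own part of that equilibrium (Theorem 9).

| Exponent of $T$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Swap regret | $2/3$ | $3/4$ | $4/5$ | $5/6$ |
| Distance to no swap regret | $1/2$ | $2/3$ | $16/21$ | $13/16$ |

## Notation and Terminology

The action space is $[0,1]^d$ with the maximum norm $\|\cdot\|$, and the horizon $T\ge2$ is known. In round $t$ the learner draws an action $x_t$ and the environment draws a loss $\ell_t:[0,1]^d\to[0,1]$. Both draws may depend on the past, and they are independent given the past. The learner then observes $\ell_t$. Hidden constants depend only on $d$, and $[n]=\{1,\dots,n\}$.

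The external regret is $R_T=\sum_t\ell_t(x_t)-\inf_y\sum_t\ell_t(y)$. The swap regret of a sequence $z=(z_1,\dots,z_T)$ is
$$\mathrm{Swap}(z)=\sum_a\ \sup_y\sum_{t:z_t=a}\big(\ell_t(a)-\ell_t(y)\big).$$

**Definition 1.** The *distance to no swap regret* is
$$D_T=\inf_z\Big\{\sum_t\|x_t-z_t\|+\mathrm{Swap}(z)\Big\}.$$
We call $z$ an *amendment* of the play. A *fractional amendment* is a sequence $q=(q_t)$ of finitely supported distributions on actions. For these, put
$$\mathrm{Move}(q)=\sum_{t,a}q_t(a)\|x_t-a\|,\qquad \mathrm{Swap}(q)=\sum_a\sup_y\sum_tq_t(a)\big(\ell_t(a)-\ell_t(y)\big),$$
and let $\underline D_T=\inf_q\{\mathrm{Move}(q)+\mathrm{Swap}(q)\}$.

Thus $D_T$ is the largest function below swap regret that is 1-Lipschitz in each action. Our upper bounds hold for $D_T$ and our lower bounds for $\underline D_T$, so the two versions have the same rate.

**Lemma 1.** *We have $\underline D_T\le D_T\le\mathrm{Swap}(x)\le T$. If the losses are 1-Lipschitz, then $R_T\le\underline D_T$.*

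*Proof.* The first claim is immediate. For the second, replacing $x_t$ by $q_t$ changes the total loss by at most $\mathrm{Move}(q)$, and the external regret of $q$ is at most $\mathrm{Swap}(q)$. □

## A Potential Function Analysis

A sum of $n$ forecast errors typically has size $\sqrt n$. This section shows that a slight reweighting, chosen in hindsight, can make it much smaller. We build an online procedure that places linear bets on the errors. Either the bets win a great deal, or the procedure finds such a reweighting.

Fix a finite set $G$, a horizon $n$, and parameters $\eta\in[0,1]$ and $B\ge1$. Vectors $\xi_1,\xi_2,\dots\in\mathbb R^G$ arrive one at a time. Let $I$ be the disjoint union of $G$ and $[n]$. For $\theta\in\mathbb R^n$ supported on $[t]$, define $U_t(\theta)\in\mathbb R^I$ by
$$U_t(\theta)\big|_{[n]}=\theta,\qquad U_t(\theta)\big|_G=\frac1B\sum_{s\le t}(1-\eta\theta_s)\xi_s .$$
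We want all coordinates of this vector to be small. Define
$$F(u,m)=\begin{cases}e^u,&u\ge m,\\ 2e^u+e^m(m-u-1),&u\le m.\end{cases}$$
This function has three properties that we use.

1. It is convex and continuously differentiable in $u$, with second derivative at most $2e^u$ on each piece.
2. Replacing $m$ by $\max\{u,m\}$ changes neither $F$ nor $\partial_uF$ at $u$.
3. $F(u,m)\ge\frac23e^{\max\{u,m\}}$, because $\min_{y\ge0}(2e^{-y}+y-1)=\ln2$.

Given numbers $m(i,\sigma)$ for $i\in I$ and $\sigma=\pm1$, the potential is $\Psi_m(u)=\sum_{i,\sigma}F(\sigma u(i),m(i,\sigma))$.

> **Algorithm 1: BALANCER$(n,\eta,B)$**
>
> Start with $m\equiv0$, $u_0=0$ and the bet $b_1=0\in\mathbb R^G$. On receiving $\xi_t$, for $t\le n$:
> 1. Choose $\theta$ supported on $[t]$ to minimize $\Psi_m(U_t(\theta))$, and set $u_t=U_t(\theta)$.
> 2. Replace each $m(i,\sigma)$ by $\max\{m(i,\sigma),\sigma u_t(i)\}$.
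> 3. Set the next bet to $b_{t+1}=B^{-1}\nabla\Psi_m(u_t)\big|_G$.

The minimum in step 1 exists by property 3. The analysis uses the following certificate, which may depend on the whole sequence and is never computed.

**Definition 2.** A *representation* of $\xi_t$ is a vector $r_t\in\mathbb R^I$ such that $r_t(s)=0$ for all rounds $s\ge t$ and
$$\xi_t=B\,r_t\big|_G+\eta\sum_{s<t}r_t(s)\,\xi_s .$$
A sequence is *$(\eta,B)$-representable* if it has representations with $\sum_tr_t(i)^2\le1/9$ for every $i\in I$.

For example, every sequence of at most $n$ vectors in $[-1,1]^G$ is $(0,3\sqrt n)$-representable.

**Lemma 2.** *Define the wealth $W_t=2|I|+\sum_{s\le t}\langle b_s,\xi_s\rangle$. If $\xi_1,\dots,\xi_t$ is $(\eta,B)$-representable, then $3W_t\ge\exp(\|u_t\|_\infty)$.*

*Proof.* Let $m_s$ be the value of $m$ after round $s$, and let $\Psi_s=\Psi_{m_s}(u_s)$, so that $\Psi_0=2|I|$. Fix $s\le t$. Write $u_{s-1}=U_{s-1}(\theta)$ and $g=\nabla\Psi_{m_{s-1}}(u_{s-1})$.

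By the optimality of $\theta$ and property 2, $g(k)=\eta\langle b_s,\xi_k\rangle$ for all rounds $k<s$. Also $g|_G=Bb_s$. Hence $\langle g,r_s\rangle=\langle b_s,\xi_s\rangle$, whichever representation $r_s$ is used.

The point $u_{s-1}+r_s$ equals $U_s(\theta+r_s|_{[n]})$, so it is feasible in round $s$. We have $\sigma u_{s-1}(i)\le m_{s-1}(i,\sigma)$ and $|r_s(i)|\le1$. Taylor's formula and properties 1 and 2 therefore give
$$\Psi_s\le\Psi_{s-1}+\langle b_s,\xi_s\rangle+3\sum_{i,\sigma}e^{m_{s-1}(i,\sigma)}r_s(i)^2. \tag{1}$$
Sum over $s$, using $m_{s-1}\le m_t$. With $Z=\sum_{i,\sigma}e^{m_t(i,\sigma)}$ we obtain $\Psi_t\le W_t+Z/3$. Property 3 gives $\Psi_t\ge2Z/3$. Thus $3W_t\ge Z\ge\exp(\|u_t\|_\infty)$. □

Now let $G\subset[0,1]^d$ and $\bar d=\max\{d,2\}$. For $d\ge2$, let $\Xi$ be the set of 1-Lipschitz functions $G\to[-1,1]$. For $d=1$, let $\Xi$ be the larger set of functions $G\to[-1,1]$ with total variation at most 1. In both cases $\Xi$ is convex and symmetric.

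**Lemma 3.** *Let $\omega$ be a measure on $G$ of mass at most 1, and let $R\ge1$ be an integer. There is a subspace of dimension at most $2R^{\bar d}$ within $L_2(\omega)$ distance $1/R$ of every $\xi\in\Xi$.*

*Proof.* For $d\ge2$, take the functions that are constant on each of $R^d$ subcubes of side $1/R$.

For $d=1$, group the points $x\in G$ by the value of $\lfloor R^2\omega([0,x])\rfloor$. This gives at most $R^2+1$ intervals, each of mass less than $R^{-2}$ once its first point is removed. On each interval, replace $\xi$ by its value at the first point. The oscillations of $\xi$ on the intervals sum to at most 1, so the squared error is at most $R^{-2}$. □

**Theorem 4.** *Let $\eta\in(0,1]$ and $h=1+\ln n$. Every sequence of at most $n$ vectors in $\Xi$ is $(\eta,B)$-representable with*
$$B=B(n,\eta):=A\,h^2\,\eta^{-2/\bar d}\,n^{1/2-1/\bar d},\qquad A=2^{\bar d+9}.$$

*Proof.* For a probability vector $\omega$ on $I$, the quantity $\sum_{t,i}\omega(i)r_t(i)^2$ is convex in the representations and linear in $\omega$. The simplex is compact, so the minimax theorem (Sion 1958) lets us exchange the infimum over representations with the maximum over $\omega$. It thus suffices to fix $\omega$ and prove $\sum_tc_t\le1/10$, where
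$$c_t=\inf_{r_t}\sum_i\omega(i)r_t(i)^2 .$$
Sort these costs as $c_{(1)}\ge c_{(2)}\ge\cdots$. The representation with $r_t|_G=\xi_t/B$ shows that $c_{(1)}\le B^{-2}$.

We bound $c_{(2k)}$. Among the $2k$ most costly rounds, at least $k$ have $\omega(t)\le1/k$. Let $S$ consist of $k$ such rounds, and put $\lambda=B^2/(\eta^2k)$. For $t\in S$, using only earlier members of $S$ gives $c_t\le v_t/B^2$, where
$$v_t=\min_\beta\Big\{\Big\|\xi_t-\sum_{s\in S,\,s<t}\beta_s\xi_s\Big\|^2_{L_2(\omega|_G)}+\lambda\|\beta\|_2^2\Big\}.$$
The number $v_t+\lambda$ is the squared distance from $(\xi_t,\sqrt\lambda\,\mathbf e_t)$ to the span of the earlier vectors of this form, where $\mathbf e_t$ is a standard basis vector. So if $\Gamma$ is the Gram matrix of $(\xi_t)_{t\in S}$ in $L_2(\omega|_G)$, then
$$\sum_{t\in S}\ln(1+v_t/\lambda)=\ln\det(\mathrm{Id}+\Gamma/\lambda).$$

Put $y=\eta k/B\le n$, so that $k/\lambda=y^2$, and put $p=2\bar d/(\bar d+2)\in[1,2)$. We claim that
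$$\ln\det(\mathrm{Id}+\Gamma/\lambda)\le2^{\bar d+3}h\,y^p. \tag{2}$$
If $y\le1$, the left side is at most $\operatorname{tr}\Gamma/\lambda\le y^2\le y^p$. Otherwise apply Lemma 3 with $R=\lceil y^{2/(\bar d+2)}\rceil$. Projecting onto the subspace and its complement splits $\Gamma$ into two positive semidefinite matrices. The first has rank at most $2R^{\bar d}$ and eigenvalues at most $k$. The second has trace at most $k/R^2$. By concavity of $\ln\det$, the left side of (2) is at most
$$2R^{\bar d}\ln(1+y^2)+y^2/R^2\le2^{\bar d+2}h\,y^p+y^p .$$
This proves (2).

The choice of $B$ gives $B^p\ge Ah^2\eta^{p-2}n^{p-1}$, and hence $y^p/k\le\eta^2/(Ah^2)$. So some $t\in S$ has
$$\ln(1+v_t/\lambda)\le\frac{2^{\bar d+3}\eta^2}{Ah}=\frac{\eta^2}{64h}.$$
For this round $v_t/\lambda\le\eta^2/(32h)$. Therefore
$$c_{(2k)}\le c_t\le\frac{v_t}{B^2}=\frac{v_t/\lambda}{\eta^2k}\le\frac1{32hk}.$$
Finally, $\sum_tc_t\le c_{(1)}+2\sum_kc_{(2k)}\le A^{-2}+1/16<1/10$. □

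## Distance to No Swap Regret on a Continuum

The learner forecasts the loss and plays a minimizer of the forecast. In hindsight, each action is moved to the corner of a dyadic cell that contains it. Most rounds go to small cells. A few go to larger cells, and these are chosen so that the forecast errors nearly cancel in every cell.

Let $\delta\le1/T$ be a power of $1/2$, and let $G=\{0,\delta,\dots,1-\delta\}^d$. Write $\gamma=\gamma_d$ and $J=\lfloor\gamma\log_2T\rfloor$. A *cell of level $j$*, for $0\le j\le J$, is a half-open dyadic cube $C\subseteq[0,1)^d$ of side $2^{-j}$. Its lowest corner is $z_C$. Where convenient, we identify a loss with its restriction to $G$.

For $\Lambda\ge1$, let $\mathcal K$ be the polytope of all $\mu\in[0,1]^G\cap\Lambda\Xi$ such that
$$\mu(z_C)\le\mu(x)+\Lambda2^{-j}\quad\text{for every cell $C$ of level $j\le J$ and every }x\in C\cap G .$$

**Assumption 1.** In every round, $\ell_t\in\Lambda\Xi$ and $\mathbf E[\ell_t\mid\text{past}]\in\mathcal K$.

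Set $\Phi_0=8|G|(|G|+T)$ and $H=\ln(3T\Phi_0)$. For $1\le j\le J$ put
$$\rho_j=2^{j-J-3},\qquad n_j=\lceil T2^{-jd}\rceil,\qquad\eta_j=\rho_j/H,\qquad B_j=B(n_j,\eta_j).$$
At level 0 put $(n_0,\eta_0,B_0)=(T,0,3\sqrt T)$.

> **Algorithm 2: BALANCED BEST RESPONSE**
>
> Each cell of level $j$ runs BALANCER$(n_j,\eta_j,B_j)$, and replaces it by a fresh copy after every $n_j$ inputs. One extra balancer, with the parameters of level 0, receives scalars. In round $t$:
> 1. For $x\in G$, let $g_x=b^*\mathbf e_x+\sum_{C\ni x}b^C$, where $b^*$ and $b^C$ are the current bets of the extra balancer and of cell $C$.
> 2. Let $\mu^x$ maximize $\langle g_x,\mu\rangle$ over those $\mu\in\mathcal K$ that attain their minimum at $x$.
> 3. Find a distribution $p_t$ on $G$ such that $\sum_xp_t(x)\langle g_x,\nu-\mu^x\rangle\le0$ for all $\nu\in\mathcal K$.
> 4. Play $x_t\sim p_t$. Set $\mu_t=\mu^{x_t}$ and $\xi_t=(\ell_t-\mu_t)/(2\Lambda)$.
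> 5. Give $\xi_t$ to every cell containing $x_t$, and give $\xi_t(x_t)$ to the extra balancer.

Step 2 is feasible because $\mathcal K$ contains the zero vector. Step 3 is a Blackwell condition. For each $\nu\in\mathcal K$, any minimizer $x$ of $\nu$ satisfies $\langle g_x,\nu-\mu^x\rangle\le0$, so the minimax theorem supplies $p_t$.

Let $\mathrm{Swap}_G$ denote swap regret with the targets $y$ restricted to $G$.

**Theorem 5.** *Under Assumption 1, with probability at least $1-1/T$, Algorithm 2 satisfies both of the following.*

*(a) For every $y\in G$, $\sum_t(\ell_t(x_t)-\ell_t(y))\le12\Lambda H\sqrt T$.*

*(b) There is an amendment $z$, with each $z_t$ the lowest corner of a cell containing $x_t$, such that*
$$\sum_t\|x_t-z_t\|+\mathrm{Swap}_G(z)=O(\Lambda H^7T^{1-\gamma}).$$

*Proof.* We first record that
$$2^{jd}B_j=O(H^3T^{1-\gamma})\qquad(0\le j\le J). \tag{3}$$
For $j=0$ this holds because $\gamma\le1/2$. For $j\ge1$ and $d=1$, the left side is $O(H^32^j/\rho_j)=O(H^32^J)$, and $2^J\le\sqrt T$. For $j\ge1$ and $d\ge2$, we have $n_j\le2T2^{-jd}$, so the left side is
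$$O\big(H^3\,T^{\frac12-\frac1d}\,2^{j(d+2)/2}\,2^{2(J-j)/d}\big).$$
This is largest at $j=J$, and $\frac12-\frac1d+\gamma\frac{d+2}2=1-\gamma$.

*Step 1: no balancer wins much.* Level $j$ uses at most $2^{jd}+T/n_j\le2\cdot2^{jd}$ balancers. So at most $4|G|$ are used in all, and their initial wealths sum to at most $\Phi_0$. Each $\xi_t$ lies in $\Xi$. By Theorem 4 and the example after Definition 2, every balancer receives a representable sequence. By Lemma 2, every wealth is positive.

It follows that $\Phi_t=\Phi_0+\sum_{s\le t}\langle g_{x_s},\xi_s\rangle$, with $g$ taken from round $s$, is positive and is at least the wealth of each balancer. By Assumption 1 and step 3 of the algorithm, $\Phi_t$ is a supermartingale. So $\Phi_T\le T\Phi_0$ with probability at least $1-1/T$. We work on this event. Lemma 2 then shows that every balancer ends with $\|u\|_\infty\le H$.

In particular, $\|\sum_t\xi_t\|_\infty$ and $|\sum_t\xi_t(x_t)|$ are at most $3H\sqrt T$. Since $x_t$ minimizes $\mu_t$, we have $\ell_t(x_t)-\ell_t(y)\le2\Lambda(\xi_t(x_t)-\xi_t(y))$. This proves (a).

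*Step 2: a fractional amendment.* Suppose round $t$ sends mass $\pi_{t,j}$ to the corner of its level-$j$ cell, where $\sum_j\pi_{t,j}=1$. Writing $j(C)$ for the level of $C$, define
$$\mathrm{cost}(\pi)=\sum_{t,j}\pi_{t,j}2^{-j}+\sum_C\max_{y\in G}\sum_{t:x_t\in C}\pi_{t,j(C)}\big(\ell_t(z_C)-\ell_t(y)\big).$$
For integral $\pi$ this bounds the left side of (b), since merging cells with a common corner cannot increase swap regret.

For $1\le j\le J$, let $\theta_{t,j}$ be the final coefficient of round $t$ in its level-$j$ balancer. Then $|\eta_j\theta_{t,j}|\le\rho_j$. Put
$$\alpha_{t,0}=1,\qquad\alpha_{t,j}=(1-3\rho_j)(1-\eta_j\theta_{t,j}),\qquad\alpha_{t,J+1}=0 .$$
For $1\le j\le J$ we have $1-\alpha_{t,j}\in[2\rho_j,4\rho_j]$. As $\rho_j$ doubles with $j$ and $4\rho_J=1/2$, the sequence $\alpha_{t,j}$ is nonincreasing in $j$. So $\pi_{t,j}=\alpha_{t,j}-\alpha_{t,j+1}$ is a probability vector, and $\pi_{t,j}\le2^{j-J}$.

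Let $Y_C=\sum_{t:x_t\in C}\alpha_{t,j(C)}\xi_t$. Each balancer of $C$ contributes at most $HB_{j(C)}$ to $\|Y_C\|_\infty$. Moreover,
$$\sum_{t:x_t\in C}\pi_{t,j(C)}\xi_t=Y_C-\sum_{C'\text{ child of }C}Y_{C'} ,$$
where cells of level $J$ have no children. The maximum norms of these vectors therefore sum to at most $4H\sum_j2^{jd}B_j$.

If $x_t\in C$ and $y\in G$, then $\mu_t\in\mathcal K$ and $\mu_t(x_t)\le\mu_t(y)$ give
$$\ell_t(z_C)-\ell_t(y)\le\Lambda2^{-j(C)}+2\Lambda\big(\xi_t(z_C)-\xi_t(y)\big).$$
Together with (3), this yields
$$\mathrm{cost}(\pi)\le(1+\Lambda)(J+1)2^{-J}T+16\Lambda H\sum_j2^{jd}B_j=O(\Lambda H^5T^{1-\gamma}).$$

*Step 3: rounding.* Fix levels $i<j$, and let $s_t=\min\{\pi_{t,i},\pi_{t,j}\}$. Call the rounds handled by one level-$j$ balancer a *batch*.

For each batch, feed the vectors $\varepsilon_ts_t\ell_t/\Lambda\in\Xi$ to a fresh level-$j$ balancer, where the $\varepsilon_t$ are independent fair signs. Its wealth is a positive martingale, so it ends with $\|u\|_\infty\le H$ with probability at least $1/2$. Repeat until this happens. The numbers $c_t=\varepsilon_t(1-\eta_j\theta_t)/2$ then satisfy
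$$\tfrac13\le|c_t|\le1,\qquad\Big\|\sum_{t\in\text{batch}}c_ts_t\ell_t\Big\|_\infty\le\Lambda HB_j .$$
Draw one more fair sign $\sigma$. In each round of the batch, transfer mass $\sigma c_ts_t$ from level $i$ to level $j$.

All masses stay nonnegative. The first sum in the cost is unchanged in expectation. In the second sum only two cells are affected, each by at most $2\Lambda HB_j$. By (3), one pass over all batches raises the expected cost by $O(\Lambda H^4T^{1-\gamma})$. The pass multiplies $\mathbf E\sqrt{s_t}$ by at most
$$\tfrac12\big(\sqrt{4/3}+\sqrt{2/3}\big)<0.99 .$$
After $O(\log T)$ passes, $\mathbf E\sum_ts_t\le1$. Now add the smaller of the two masses to the larger in every round, at a cost of at most $3\sum_ts_t$.

Do this for each of the $O(J^2)$ pairs $i<j$. A zero mass never becomes positive, so the final $\pi$ is integral. Its expected cost is $O(\Lambda H^7T^{1-\gamma})$, which proves (b). □

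**Remark 1 (running time).** A round consists of $|G|+1$ linear programs of polynomial size and $J+2$ convex minimizations in at most $T$ variables. Exact solutions are not needed. Suppose each minimization has additive error at most 1, and ends with a gradient in $\theta$ of $\ell_1$ norm at most 1. Then the right side of (1) grows by at most 2. This error, and an error of 1 in step 3 of Algorithm 2, are absorbed by enlarging the initial wealths and $\Phi_0$ by a constant factor.

The learner may also give up once $\Phi_t>T\Phi_0$. By the maximal inequality for nonnegative supermartingales, this has probability at most $1/T$. Until then all potentials are polynomially bounded, and the previous $\theta$ is a starting point whose potential is larger by at most a constant factor. On such a sublevel set, $\theta$ and the first two derivatives of the objective are polynomially bounded, so gradient descent suffices. Hence the algorithm runs in time $\mathrm{poly}(T,|G|)$. Steps 2 and 3 of the proof find the amendment in expected time of the same form.

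### Lipschitz-continuous Loss Functions

**Theorem 6.** *Let the losses be $L$-Lipschitz on $[0,1]^d$, with $L\ge1$. Against every adaptive environment, Algorithm 2 achieves*
$$\mathbf ED_T=O\big(L\,T^{1-\gamma_d}\log^7T\big),\qquad\mathbf ER_T=O\big(L\sqrt T\log T\big).$$
*For fixed $d$ and $L$, it runs in time polynomial in $T$.*

*Proof.* Take $\Lambda=L$ and $\delta\in(\frac1{2T},\frac1T]$. Assumption 1 holds and $H=O(\log T)$. Restricting targets to $G$ changes either regret by at most $L\delta T\le L$. The failure event in Theorem 5 contributes at most 1 to either expectation. □

### Dispersed Non-Lipschitz Loss Functions

For $d=1$, Theorem 4 needs only bounded variation. This lets us allow jumps.

**Definition 3.** Losses on $[0,1]$ are *$(L,K,\kappa)$-regular* if each $\ell_t$ comes with $K$ random breakpoints in $\mathbb R\cup\{\infty\}$ such that:

- given the past, each breakpoint falls in any interval of length $\epsilon$ with probability at most $\kappa\epsilon$;
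- $\ell_t(x)\le\ell_t(y)+L(y-x)$ whenever $x\le y$ and $[x,y]$ contains no breakpoint.

The case $L=0$ includes piecewise constant losses whose discontinuities have conditional density at most $\kappa$. The case $K=0$ allows upward jumps at arbitrary, adversarial locations.

**Theorem 7.** *For $(L,K,\kappa)$-regular losses, let $\Lambda=1+2L+4K+K\kappa$. Algorithm 2 runs in time $\mathrm{poly}(\Lambda,T)$ and achieves*
$$\mathbf ED_T=O\big(\Lambda\sqrt T\log^7(\Lambda T)\big),\qquad\mathbf ER_T=O\big(\Lambda\sqrt T\log(\Lambda T)\big).$$
*The amendment can be chosen with $z_t\le x_t$ for all $t$.*

*Proof.* Let $\delta$ be the largest power of $1/2$ that is at most $\Lambda^{-2}T^{-3}$. Then $H=O(\log(\Lambda T))$.

A breakpoint lies in at most two closed grid intervals. So the total decrease of $\ell_t$ along $G$ is at most $L+2K$, and its variation is at most $1+2L+4K\le\Lambda$. The conditional mean $\mu$ obeys the same variation bound. It also satisfies $\mu(x)\le\mu(y)+(L+K\kappa)(y-x)$ for $x\le y$. Thus Assumption 1 holds.

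It remains to handle targets outside $G$. Two breakpoints from different rounds lie within $\delta$ of each other with probability at most $K^2T^2\kappa\delta\le1/T$. Suppose this does not happen. For a target $y$, let $y'$ be the largest grid point with $y'\le y$. At most one round has a breakpoint in $[y',y]$, and in every other round $\ell_t(y')\le\ell_t(y)+L\delta$.

The amendment of Theorem 5 takes at most $2^J\le\sqrt T$ values. Hence
$$\mathrm{Swap}(z)\le\mathrm{Swap}_G(z)+\sqrt T+L\delta T .$$
Likewise, external regret exceeds its value on $G$ by at most $1+L\delta T$. On the two failure events take $z=x$. They contribute at most 2 to either expectation. □

### Lower Bounds

We now show that Theorem 6 is optimal up to logarithmic factors. We also show that no learner attains its rate for the swap regret of the unamended play.

**Theorem 8.** *For every $d$ and $T\ge2$, there are adaptive environments with 1-Lipschitz losses against which every learner has, respectively,*

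*(a) $\mathbf E\underline D_T=\Omega(\sqrt T)$;*

*(b) $\mathbf E\underline D_T=\Omega\big(T^{1-\frac{d+2}{d(d+4)}}(\log T)^{-1/d}\big)$;*

*(c) $\mathbf E\,\mathrm{Swap}(x)=\Omega\big(T^{\frac{d+1}{d+2}}\big)$.*

*Proof.* For (a), let $\ell_t(x)=\frac12+\sigma_t(x^{(1)}-\frac12)$, where $x^{(1)}$ is the first coordinate and the $\sigma_t$ are independent fair signs. Then $\mathbf ER_T=\frac12\mathbf E|\sum_t\sigma_t|=\Omega(\sqrt T)$, and Lemma 1 applies.

For (b), we force the learner to spread out, and we add more independent noise coordinates than the rounds in any small region can cancel.

*The environment.* Fix positive integers $1/w$ and $m$, and put $n=\lceil64\cdot6^dw^dT\rceil$. Partition $[0,1]^d$ into *tiles* of side $w$. Let $Z_t$ be the union of the tiles played at least $n$ times before round $t$. Call round $t$ *fresh* if $x_t\notin Z_t$, and let $N$ be the number of fresh rounds.

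Separately, partition $[0,1]^d$ into *blocks* of side $1/(2m)$, and arrange them in $M=(2m)^d/2$ pairs $(P_i,P_i')$. For a block $P$ let
$$\psi_P(x)=\min\{\mathrm{dist}(x,\mathbb R^d\setminus P),\ 1/(8m)\}.$$
This equals $1/(8m)$ on the concentric cube of side $1/(4m)$, which we call the *core* of $P$. With independent fair signs $\sigma_{t,i}$, and with $\mathrm{dist}(x,\emptyset)=\infty$, set
$$\ell_t(x)=\frac12+\frac14\big(w-\mathrm{dist}(x,Z_t)\big)_++\frac14\sum_{i=1}^M\sigma_{t,i}\big(\psi_{P_i}(x)-\psi_{P_i'}(x)\big).$$
These losses are $\frac12$-Lipschitz and take values in $[0,1]$. The excess loss $V=\sum_t(\ell_t(x_t)-\frac12)$ satisfies
$$\mathbf EV\ge\tfrac w4\,\mathbf E(T-N). \tag{4}$$

Call pair $i$ *intact* if each of its cores contains a point at distance at least $w$ from $Z_{T+1}$. At these two points the losses are $\frac12\pm\alpha\sigma_{t,i}$ in every round, where $\alpha=1/(32m)$. The $w$-neighborhood of $Z_{T+1}$ has volume at most $(3w)^dT/n$, and a core has volume $2^{-d}/(2M)$. So at most $M/32$ pairs fail to be intact.

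Let $q$ be any fractional amendment and let $X=\mathrm{Move}(q)$. Write $q^a=(q_t(a))_t$ and $\sigma^i=(\sigma_{t,i})_t$. The total loss of $q$ is at least $T/2+V-X/2$. Swapping each $a$ to the best of the points just described gives
$$\mathrm{Swap}(q)\ge V-\frac X2+\alpha S,\qquad S=\sum_a\max_{i\text{ intact}}|\langle q^a,\sigma^i\rangle|. \tag{5}$$

*The noise cannot be canceled.* Put $n'=3^dn$ and $s=4n'$. Take the least $m$ for which $M\ge2^{15}s\ln(2T)$. Let
$$\mathcal Q=\{v\in\mathbb R^T:\|v\|_2=1,\ \|v\|_1\le\sqrt s\},\qquad\chi(u)=\min\{1,(4|u|-1)_+\}.$$
For $v\in\mathcal Q$, the variable $\langle v,\sigma^i\rangle$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. So $\mathbf E\chi(\langle v,\sigma^i\rangle)\ge3/16$.

The function $\chi$ is 4-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991), with independent fair signs $\varepsilon_i$, give
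$$\mathbf E\sup_{v\in\mathcal Q\cup\{0\}}\Big[\mathbf E\chi(\langle v,\sigma^1\rangle)-\frac1M\sum_i\chi(\langle v,\sigma^i\rangle)\Big]\le8\sqrt s\;\mathbf E\Big\|\frac1M\sum_i\varepsilon_i\sigma^i\Big\|_\infty\le8\sqrt{\frac{2s\ln(2T)}M}\le\frac1{16}.$$
Thus the event $\mathcal E$ that this nonnegative supremum is at most $1/8$ has probability at least $1/2$. On $\mathcal E$, every $v\in\mathcal Q$ has $|\langle v,\sigma^i\rangle|>1/4$ for at least $M/16$ pairs, and one of these is intact. By scaling, on $\mathcal E$ every $v\in\mathbb R^T$ satisfies
$$\max_{i\text{ intact}}|\langle v,\sigma^i\rangle|\ge\tfrac14\big(\|v\|_2-\|v\|_1/\sqrt s\big), \tag{6}$$
because the right side is negative when $\|v\|_1>\sqrt s\|v\|_2$.

*Proof of (b).* At most $n'$ fresh rounds lie at distance less than $w$ from any given point. The fresh mass that $q$ moves by less than $w$ is at least $N-X/w$. By Cauchy–Schwarz, $\sum_a\|q^a\|_2\ge(N-X/w)/\sqrt{n'}$. Also $\sum_a\|q^a\|_1=T$. So on $\mathcal E$, (6) gives
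$$S\ge\frac{N-X/w-T/2}{4\sqrt{n'}}.$$
Let $\beta=\min\{w/4,\ \alpha/(4\sqrt{n'})\}$. Since $S\ge0$, on every outcome
$$\alpha S\ge\mathbf 1_{\mathcal E}\,\beta T/2-\beta(T-N)-X/4 .$$
Insert this in (5), add $X$, and take the infimum over $q$:
$$\underline D_T\ge V-\beta(T-N)+\mathbf 1_{\mathcal E}\,\beta T/2 .$$
By (4), $\mathbf E\underline D_T\ge\beta T/4$.

Take $1/w=\lceil T^{\frac{d+2}{d(d+4)}}\rceil$. Then $n=\Theta(T^{2/(d+4)})$ and $m=O((n\log T)^{1/d})$. Therefore
$$\alpha/\sqrt{n'}=\Omega\big(n^{-\frac{d+2}{2d}}(\log T)^{-1/d}\big)=\Omega\big(w(\log T)^{-1/d}\big),$$
which proves (b).

*Proof of (c).* Take $m=1$ and $1/w=\lceil T^{1/(d+2)}\rceil$, and let all pairs share one sign $\sigma_{t,i}=\sigma_t$. Some pair is intact, and (4) and (5) remain valid. With no amendment they give
$$\mathrm{Swap}(x)\ge V+\alpha\sum_{\text{tiles }E}\Big|\sum_{t:x_t\in E}\sigma_t\Big| .$$
Each inner sum is the final value of a martingale. Let $Y_E$ be its value when stopped at the $n$-th visit to $E$, or at time $T$ if that comes first. Stopping does not increase the expected absolute value, and $\sum_E\mathbf EY_E^2=\mathbf EN$.

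A step from position $y$ raises the fourth power by $6y^2+1$ in expectation. There are at most $n$ steps, and stopping earlier does not increase the second moment. So $\mathbf EY_E^4\le7n\,\mathbf EY_E^2$. Hölder's inequality now gives $\mathbf E|Y_E|\ge\mathbf EY_E^2/\sqrt{7n}$. By (4),
$$\mathbf E\,\mathrm{Swap}(x)\ge T\min\{w/4,\ \alpha/\sqrt{7n}\}=\Omega\big(T^{\frac{d+1}{d+2}}\big).\qquad□$$

## Applications

### Correlated Equilibria

Consider $k$ players with actions in $[0,1]^d$. Player $i$ has a loss $s_i$ with values in $[0,1]$, which is 1-Lipschitz for the metric $\sum_j\|a_j-a_j'\|$ on action profiles. No convexity is assumed. For a finitely supported distribution $Q$ on profiles, let
$$\mathrm{gap}(Q)=\max_i\sup_\phi\ \mathbf E_{a\sim Q}\big[s_i(a)-s_i(\phi(a_i),a_{-i})\big],$$
where $\phi$ ranges over *all* maps on actions. Thus $Q$ is an $\epsilon$-correlated equilibrium exactly when $\mathrm{gap}(Q)\le\epsilon$.

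**Definition 4.** With $\mathcal W_1$ the Wasserstein distance, the distance of $\hat Q$ to approximate correlated equilibrium is $\Delta(\hat Q)=\inf_Q\{\mathcal W_1(\hat Q,Q)+\mathrm{gap}(Q)\}$, where $Q$ ranges over finitely supported distributions.

**Theorem 9.** *Let $\hat Q$ be the empirical distribution of profiles $x_1,\dots,x_T$. Define $D_T^i$ and $\underline D_T^i$ from player $i$'s actions and losses $s_i(\cdot,x_{t,-i})$. Then*
$$\frac1{2T}\max_i\underline D_T^i\ \le\ \Delta(\hat Q)\ \le\ \frac3T\sum_iD_T^i .$$
*If all players run Algorithm 2 independently, then $\mathbf E\Delta(\hat Q)=\tilde O(kT^{-\gamma_d})$.*

*Proof.* Let player $i$ choose an amendment with movement $X_i$ and swap regret $S_i$. Let $Q$ be the empirical distribution of the amended profiles. Then $\mathcal W_1(\hat Q,Q)\le\sum_iX_i/T$. The other players' amendments change the total gain of any deviation by at most $2\sum_{j\ne i}X_j$. So $T\,\mathrm{gap}(Q)\le\max_iS_i+2\sum_jX_j$, which gives the upper bound.

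Conversely, given $Q$, couple a uniform round $t$ with $a\sim Q$ so that $\mathbf E\sum_j\|a_j-x_{t,j}\|=\mathcal W_1(\hat Q,Q)$. Let $q_t$ be the law of $a_i$ given $t$. Then
$$\frac{\mathrm{Move}(q)}T=\mathbf E\|a_i-x_{t,i}\|,\qquad\frac{\mathrm{Swap}(q)}T\le\mathrm{gap}(Q)+2\,\mathbf E\sum_{j\ne i}\|a_j-x_{t,j}\|.$$
Adding these gives the lower bound. The last claim follows from Theorem 6. □

Each player computes its amendment from its own history, so no communication is needed. Theorem 8 concerns what one player can guarantee against arbitrary opponents. It does not rule out faster convergence when all players cooperate.

The distance also limits manipulation. Suppose $\ell_t=s(\cdot,y_t)$, where $y_t$ is chosen by an opponent whose utility $v(x,y)$ is 1-Lipschitz in $x$. Let
$$\mathrm{Val}=\sup_{\nu,a}\Big\{v(a,\nu)-\big[s(a,\nu)-\inf_xs(x,\nu)\big]\Big\}.$$
This is the Stackelberg value of an opponent who commits to a mixed strategy $\nu$ and may compensate the learner for playing $a$. For any amendment $z$, apply this definition to the rounds with $z_t=a$ and sum over $a$. This gives $\sum_tv(z_t,y_t)\le T\,\mathrm{Val}+\mathrm{Swap}(z)$, and therefore
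$$\sum_tv(x_t,y_t)\le T\,\mathrm{Val}+D_T .$$

### Pricing and Data-driven Hyperparameter Tuning

**Posted prices.** A seller who posts price $x$ to a buyer of value $v_t$ has loss $1-x\mathbf 1[x\le v_t]$. These losses are $(1,0,0)$-regular for arbitrary values $v_t$. Suppose the values are revealed after each round. By Theorem 7, the seller can have $\tilde O(\sqrt T)$ external regret, while price reductions totaling $\tilde O(\sqrt T)$ turn its record into one with $\tilde O(\sqrt T)$ swap regret. All three bounds hold in expectation.

**Greedy knapsack.** The heuristic of Gupta and Roughgarden (2016) packs $m$ items in decreasing order of $v_i/w_i^\rho$, where $v_i$ is a value, $w_i$ a weight and $\rho\in[0,10]$. Put $x=\rho/10$, and let the loss be $1-(\text{packed value})/m$.

**Theorem 10.** *Suppose that in each round the environment chooses weights in $[1,C]$ and then draws independent values in $[0,1]$ with densities at most $\kappa_0$. Then Algorithm 2 has $\mathbf ED_T=\tilde O\big(m^2(1+\kappa_0\ln C)\sqrt T\big)$.*

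*Proof.* Items with distinct weights change order only at $\rho=\ln(v_i/v_j)/\ln(w_i/w_j)$, and items with equal weights never do. The variable $\ln v_i$ has density at most $\kappa_0$, and by independence so does $\ln(v_i/v_j)$. Hence the losses are $(0,\binom m2,10\kappa_0\ln C)$-regular, and Theorem 7 applies. □

## Conclusion

We determined, up to logarithmic factors and in every dimension, how close a learner facing non-convex Lipschitz losses can stay to play with no swap regret. The distance is always polynomially smaller than the minimax swap regret. On the line it is $\tilde\Theta(\sqrt T)$, and the upper bound extends to the discontinuous losses of pricing and algorithm configuration.

Several questions remain. Our lower bound for $d\ge2$ uses an adaptive environment, and we do not know the rate against an oblivious one. Theorem 7 assumes bounded conditional densities, which is stronger than dispersion, and its dependence on $K$ and $\kappa$ may not be optimal. We have also treated only full information feedback.
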